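# Multiple imputation that is proper for every analysis, and its cost in Cox regression with missing covariate data

Claude

*Autonomous unpublished manuscript*

**Abstract**
Multiply imputed data are meant to be analyzed by any complete-data method and pooled by Rubin's rules. With a parametric or semiparametric imputation model, however, the pooled variance is generally wrong unless the analysis is efficient for that model. We determine the exact cost to the imputer of removing this defect. For data coarsened at random and any fixed $m\ge2$, we construct $m$ dependent imputations for which Rubin's variance is asymptotically unbiased for all influence functions simultaneously. No model for the missing data mechanism is needed. We also prove a matching lower bound, which applies to every regular imputation scheme whose Rubin variance is never too small. No efficiency is lost if and only if the always observed variables form a cut in the tangent space. The Cox model fails this condition, so efficient imputation for it necessarily makes Rubin's variance too small for some analysis. The cost of avoiding this can be arbitrarily large.

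**Keywords** Coarsened data · Congeniality · Efficiency bound · Proper imputation · Semiparametric · Survival

## 1 Introduction

In the Cox model (Cox 1972), a subject with covariates $X$ has the hazard

$$\alpha(t|X=x)=\alpha(t)\exp(\beta^\top x). \tag{1}$$

When covariates are missing, $\beta$ may be estimated by weighting (Robins et al. 1994; Qi et al. 2005), by maximum likelihood (Chen and Little 1999; Martinussen 1999) or by multiple imputation (Rubin 1987). Imputation promises two things. By using a model, it may approach the precision of maximum likelihood. It also produces completed data sets to which any standard analysis can be applied, with standard errors from Rubin's rules. Bartlett et al. (2015) showed how to impute compatibly with (1), and Eriksson et al. (2020) gave the large sample theory for such imputations drawn at an initial estimate. They found that Rubin's rules then fail. Their replacement is specific to the Cox analysis and requires the scores of the imputation model. Zhang and Li (2026) consider a diverging number of covariates.

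Drawing the parameter from its posterior justifies Rubin's rules for analyses that are congenial to the imputation model (Meng 1994; Wang and Robins 1998). For other analyses the variance may be too large or too small, even when all models are correct (Fay 1992; Nielsen 2003; Kim et al. 2006). The difficulty disappears if the imputation model is saturated, as with the Bayesian bootstrap within cells (Rubin and Schenker 1986), but so does the precision gained from modeling. For restricted models, the known remedies change what the analyst does or receives. They include the sandwich estimator of Robins and Wang (2000), recently extended by Yu et al. (2026), over-imputation (Yang and Kim 2016), imputation of bootstrap samples (Bartlett and Hughes 2020) and the conservative doubling rule of Xie and Meng (2017). To our knowledge, it has not been known whether an imputer can keep the benefit of a model and still make the unmodified rules correct for everyone.

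In this paper we answer this question. We first show that if Rubin's variance is never too small, the estimators obey the information bound of a larger model, in which the law of the always observed variables is unrestricted. We then attain this bound with imputations for which Rubin's variance is asymptotically exact. The construction starts from one frequentist imputation of the kind studied by Eriksson et al. (2020) and redraws a vanishing fraction of its values. For parametric imputation models it is valid for every asymptotically linear analysis, with no smoothness condition on the analysis. For semiparametric models we need a mild rate condition on the linearization. Finally, we show that in the Cox model the two promises of imputation cannot both be kept.

## 2 Multiple imputation for an unspecified analysis

The full data are independent copies $Z_1,\ldots,Z_n$ of a Euclidean random vector $Z$. We observe $O=\{\mathcal C,G_{\mathcal C}(Z)\}$, where $\mathcal C$ is the missingness pattern and $G_r(Z)$ is what is seen under pattern $r$. The data are coarsened at random, and $V$ denotes the part of $Z$ that is always observed.

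Let $P$ be the law of $(\mathcal C,Z)$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$. Let $H$ and $H_0$ be the subspaces of functions of $Z$ and of $V$. Put $\Gamma f=E(f|O)$ and $\Pi_0f=E(f|V)$.

An *analysis* is a pair of full-data statistics $(\hat Q,\hat\Sigma)$ such that

$$n^{1/2}(\hat Q-Q_0)=n^{-1/2}\sum_{i=1}^n\psi(Z_i)+o_P(1),\qquad \hat\Sigma=\|\psi\|^2+o_P(1), \tag{2}$$

for an influence function $\psi\in H$. Throughout, $\psi$ has mean zero.

An *imputation scheme* is any randomized rule that turns $O_1,\ldots,O_n$ into $m\ge2$ data sets $(Z_{1j},\ldots,Z_{nj})$ agreeing with the observed data. The law of each $Z_{ij}$ must be dominated by that of $Z$, but no independence is required. With $(\hat Q_j,\hat\Sigma_j)$ computed from the $j$th data set, Rubin's rules are

$$\bar Q=\frac1m\sum_{j=1}^m\hat Q_j,\qquad \hat R=\frac1m\sum_{j=1}^m\hat\Sigma_j+\Big(1+\frac1m\Big)\frac{n}{m-1}\sum_{j=1}^m(\hat Q_j-\bar Q)^2. \tag{3}$$

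The imputer has a correct model for $Z$. We assume that the scores of its paths, which are differentiable in quadratic mean, form a linear space, and we denote its closure by $\mathcal T$. Analyses that are efficient in this model have $\psi\in\mathcal T$.

Let $\mathbb G_jf=n^{-1/2}\sum_i\{f(Z_{ij})-Pf\}$ and $\bar{\mathbb G}=m^{-1}\sum_j\mathbb G_j$. We call a scheme *regular* if the following two conditions hold for every $\psi$. First, $(\mathbb G_1\psi,\ldots,\mathbb G_m\psi)$ has a mean zero Gaussian limit. Second, if the law of $Z$ is moved the distance $n^{-1/2}$ along a path with score $s$, the missing data mechanism being fixed, then the limit of $\bar{\mathbb G}\psi$ is shifted by $\langle\psi,s\rangle$. This is the usual condition excluding Hodges-type estimators.

For a regular scheme, let $\sigma^2(\psi)$ be the asymptotic variance of $\bar{\mathbb G}\psi$. The quantity that Rubin's rules estimate is

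$$R(\psi)=\|\psi\|^2+\Big(1+\frac1m\Big)\frac1{m-1}\sum_{j=1}^m\operatorname{avar}(\mathbb G_j\psi-\bar{\mathbb G}\psi),$$

where avar is the variance of the limit. The scheme is *universally proper* if $R(\psi)=\sigma^2(\psi)$ for all $\psi$. It is *universally conservative* if $R(\psi)\ge\sigma^2(\psi)$ for all $\psi$.

## 3 A lower bound for the variance

Let $\mathcal S$ be the closure of $\{s-\Pi_0s:s\in\mathcal T\}$, the space of scores for the conditional law of $Z$ given $V$. Let $\Pi$ be the projection onto $\mathcal S$. Define $Kf\in\mathcal S$ by

$$\langle\Gamma Kf,\Gamma s\rangle=\langle f,s\rangle\quad\text{for all }s\in\mathcal S,$$

so that $K$ is the inverse observed-data information on $\mathcal S$. Three variances will appear:

$$\begin{aligned}
v_{\rm eff}(\psi)&=\sup_{s\in\mathcal T}\frac{\langle\psi,s\rangle^2}{\|\Gamma s\|^2},\\
v_{\rm low}(\psi)&=\sup_{s\in\mathcal T+H_0}\frac{\langle\psi,s\rangle^2}{\|\Gamma s\|^2}=\|\Pi_0\psi\|^2+\langle\psi,K\psi\rangle,\\
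v_{\rm opt}(\psi)&=v_{\rm low}(\psi)+\|\psi-\Pi_0\psi-\Pi\psi\|^2 .
\end{aligned}$$

The first is the information bound in the imputer's model. The second is the bound when the law of $V$ is unrestricted. Its closed form follows because $\mathcal T+H_0$ is dense in $H_0\oplus\mathcal S$ and $\Gamma\mathcal S\perp H_0$. Note that $v_{\rm opt}=v_{\rm low}$ on $H_0\oplus\mathcal S$, and in particular on $\mathcal T$.

**Theorem 1** *Let Assumptions 1 and 2 in the appendix hold, and consider any regular imputation scheme.*

*(a) If it is universally conservative, then $\sigma^2(\psi)\ge v_{\rm low}(\psi)$ for all $\psi$.*

*(b) If it is universally conservative and $R=v_{\rm low}$ on $\mathcal S$, then $R(\psi)\ge v_{\rm opt}(\psi)$ for all $\psi$. Hence no universally conservative scheme has $R\le v_{\rm opt}$ everywhere with strict inequality somewhere.*

*(c) If $\sigma^2(\psi)<v_{\rm low}(\psi)$ for some $\psi$, then there are $\psi_+$ and $\psi_-$ with equal norms and identical deviations $(\mathbb G_j-\bar{\mathbb G})\psi_\pm$, but with $\sigma^2(\psi_+)\ne\sigma^2(\psi_-)$.*

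***Remark 1*** By (c), the bound cannot be evaded by finding another exact combining rule. Any continuous function of consistent complete-data variances and of the deviations $n^{1/2}(\hat Q_j-\bar Q)$ has the same limit law for the sample means of $\psi_+$ and $\psi_-$. It therefore cannot be asymptotically unbiased for both variances.

## 4 Imputations attaining the bound

Split the sample into two halves. Each half is imputed using an initial fit of the model to the other half, and the $j$th completions of the two halves are then joined. We describe the procedure for one half, writing $n$ for its size and $\mathbb P_n$ for the average over it.

Let $\hat\Gamma$ be conditional expectation given $O$ under the initial fit. Choose integers $k\to\infty$ with $\log k=o(\log n)$. We distinguish two cases. In the *parametric case*, $\mathcal S$ is finite-dimensional, $\hat S$ is the vector of estimated conditional scores, and $\lambda=0$. In the *semiparametric case*, $\hat S$ estimates the first $k$ members of a sequence spanning $\mathcal S$, and $\lambda=1/k$.

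In both cases, let $w_1,w_2,\ldots$ be indicator functions with dense span in $H$, for instance those of rectangles with rational corners. Let $\hat w$ be $(w_1,\ldots,w_k)^\top$ minus its fitted conditional mean given $V$. Define

$$\begin{gathered}
F=\{\mathbb P_n\hat\Gamma(\hat S\hat S^\top)+\lambda\}^{-1},\qquad F_O=\{\mathbb P_n(\hat\Gamma\hat S)(\hat\Gamma\hat S)^\top+\lambda\}^{-1},\\
\hat N=\mathbb P_n\{\hat\Gamma(\hat w\hat w^\top)-(\hat\Gamma\hat w)(\hat\Gamma\hat w)^\top\}.
\end{gathered}$$

The matrix $F_O-F$ is positive semidefinite.

The basic operation is to *edit* a completed data set in the direction of a bounded function $u$. Put $\kappa=2\sup|u|$ and select each subject independently with probability $\kappa n^{-1/2}$. For a selected subject, redraw the missing values from the fitted conditional law given $O_i$, reweighted by $1+(u-\hat\Gamma u)/\kappa$. This can be done by rejection sampling. Nothing is changed if $\kappa=0$, if $\kappa>n^{1/2}$, or if a required inverse does not exist.

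The scheme is as follows.

1. Draw $Z_i^\dagger$ from the fitted conditional law given $O_i$, independently over $i$.
2. Put $a=F_O\,n^{1/2}\mathbb P_n\hat\Gamma\hat S$ and draw $\eta\sim N(0,F_O)$. Edit $Z^\dagger$ in the direction $\hat S^\top(a+\eta)$ to obtain $Z^*$.
3. Put $b=F\,n^{-1/2}\sum_i\hat S(Z_i^*)$. In the semiparametric case, round each coordinate of $b$ to a multiple of $k^{-2}$.
4. Draw independent $\zeta_1,\ldots,\zeta_m\sim N(0,F_O-F)$, with average $\bar\zeta$, and put
$$h_j=a-b+(1+1/m)^{-1/2}(\zeta_j-\bar\zeta),\qquad \gamma_j=(\hat N+1/k)^{-1}\,\mathbb P_n\hat\Gamma(\hat w\hat S^\top)\,h_j .$$
The $j$th completed data set is $Z^*$ edited in the direction $\hat w^\top\gamma_j$.

Steps 1 and 2 imitate a single Bayesian imputation. In such a data set, the mean of a function orthogonal to $\mathcal S$ has the same limit law as with real full data. Its complete-data variance is therefore already right, and it should not vary between imputations. Accordingly, step 4 moves the data only along the model. It takes them from their own fit $b$ to the observed-data fit $a$, plus a perturbation of the size that Rubin's rules require. The coefficient $\gamma_j$ solves for a change of the missing values that has this effect on the whole data set.

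Adjusting imputed values to meet given totals is the idea of calibrated and balanced imputation (Beaumont 2005; Chauvet et al. 2011). Sample splitting, one-step correction and discretization are classical devices (Schick 1986; van der Vaart 1998, Section 5.7). We do not use stochastic equicontinuity of the imputed scores, which may fail (Eriksson et al. 2020).

Call an analysis *stable* if, for all $t,C>0$, the full-data probability that either remainder in (2) exceeds $t$ in absolute value is $O\{\exp(-k^C)\}$. If $k=O(\log\log n)$, any polynomial rate of decay in $n$ is enough.

**Theorem 2** *Let Assumptions 1–4 in the appendix hold, and fix $m\ge2$.*

*(a) The scheme is regular and universally proper, with $\sigma^2=R=v_{\rm opt}$.*

*(b) For every analysis in the parametric case, and every stable analysis in the semiparametric case,*

$$n^{1/2}(\bar Q-Q_0)\to N\{0,v_{\rm opt}(\psi)\},\qquad \hat R\to\|\psi\|^2+\{v_{\rm opt}(\psi)-\|\psi\|^2\}\frac{\chi^2_{m-1}}{m-1} \tag{4}$$

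*jointly in distribution, and the two limits are independent.*

*(c) A modification of the scheme, given in Sect. A.4, is regular and universally conservative with $\sigma^2=v_{\rm low}$ and $R=v_{\rm opt}$.*

Thus the bounds in Theorem 1(a) and (b) are sharp for all $\psi$ simultaneously.

***Remark 2*** The limit (4) has the form on which Rubin's $t$ approximation is based under congeniality. The studentized estimator becomes standard normal if $m\to\infty$ after $n\to\infty$. The variance of $\bar Q$ does not depend on $m$, so the usual loss of order $1/m$ is absent.

***Remark 3*** The difference $v_{\rm opt}-v_{\rm low}$ is precision that an inefficient analysis might have borrowed from the imputer's model. Rubin's rules cannot report it, because $R(\psi)\ge\|\psi\|^2$. Part (a) gives up this precision, whereas part (c) keeps it and is conservative.

**Corollary 1** *Under Assumptions 1–4, the following are equivalent:*

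*(i) some regular, universally proper scheme has $\sigma^2=v_{\rm eff}$ on $\mathcal T$;*

*(ii) some regular, universally conservative scheme has $\sigma^2=v_{\rm eff}$ on $\mathcal T$;*

*(iii) $E(s|V)\in\mathcal T$ for every $s\in\mathcal T$.*

Condition (iii) says that, to first order, the law of $V$ and the conditional law given $V$ vary independently. It is a local version of the cut of Barndorff-Nielsen (1978).

## 5 Cox regression

Let $Z=(T,\Delta,X)$, where $T\le\tau$ is the censored event time and $\Delta$ is the event indicator. Let $W$ be the always observed part of the $p$-vector $X$, so that $V=(T,\Delta,W)$. The law of $X$ given $W$ has a density $p(x|w,\theta)$ with $\theta\in\mathbb R^q$. Write $A$ for the cumulative baseline hazard and $\phi=(\beta,A,\theta)$. The scores for $(\beta,A)$ form the space $\mathcal T_1$ of functions

$$\Delta\{\dot\beta^\top X+\dot\alpha(T)\}-e^{\beta_0^\top X}\int_0^T\{\dot\beta^\top X+\dot\alpha(t)\}\,\mathrm dA_0(t),\qquad \dot\beta\in\mathbb R^p,\ \dot\alpha\in L_2(A_0). \tag{5}$$

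This space contains the influence functions of the partial likelihood and Breslow estimators. We take $\mathcal T$ to be $\mathcal T_1$ plus the scores for $\theta$. Scores for the laws of $W$ and of the censoring time lie in $H_0$ and are orthogonal to $\mathcal T$. Including them would change neither the scheme nor the bounds on $\mathcal T_1$.

**Theorem 3** *Under Assumptions 1, 2 and 5 in the appendix, Theorem 2 applies to the Cox model. The partial likelihood and Breslow estimators, with their usual variance estimators, are stable. Suppose further that $\operatorname{var}(\beta_0^\top X|W)>0$ almost surely.*

*(a) The $\psi\in\mathcal T_1$ with $v_{\rm low}(\psi)=v_{\rm eff}(\psi)$ form a space of dimension at most $p+q$. In particular, $v_{\rm low}>v_{\rm eff}$ for the Breslow estimator at all but at most $p+q$ times in $(0,\tau]$.*

*(b) If no nonzero $s\in\mathcal T$ has $E(s|V)=0$, then $v_{\rm low}(\psi)>v_{\rm eff}(\psi)$ for every nonzero $\psi\in\mathcal T_1$. Moreover, $v_{\rm eff}(\psi)$ is then bounded uniformly over all missing data mechanisms.*

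Consequently, every regular scheme that estimates $(\beta,A)$ efficiently, Bayesian or not, makes Rubin's variance too small for some analysis. The proof of Theorem 1 shows that such an analysis is obtained by adding a statistic of $(T,\Delta,W)$ to one of the Cox estimators.

## 6 Examples

Consider first the regression $Y=\beta W+\epsilon$ with standard normal errors. The law of $V=W$ is unrestricted, with $0<EW^4<\infty$. Let $Y$ be observed with probability $\pi(W)$, bounded away from zero and one. With Bayesian imputation, Rubin's variance for the sample mean of $Y$ may be biased in either direction (Yang and Kim 2016). Here condition (iii) of Corollary 1 holds. With our scheme, least squares attains the information bound $1/E\{\pi(W)W^2\}$, and the sample mean has asymptotic variance

$$\operatorname{var}(Y)+(EW)^2\left[\frac1{E\{\pi(W)W^2\}}-\frac1{EW^2}\right].$$

Rubin's variance is asymptotically unbiased for both. The same imputations serve equally for quantiles, subgroup means and all other analyses satisfying (2).

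Consider next a survival trial with $X=(W,X_2)$, where $W$ is a randomized binary treatment and $X_2\sim\text{Bernoulli}(\theta)$ is a marker. Suppose that both regression coefficients are nonzero. Let the marker be observed completely at random with probability $\pi\in(0,1)$. Then $K=\Pi/\pi$. For the influence function $\psi$ of either coefficient,

$$v_{\rm low}(\psi)=\|\Pi_0\psi\|^2+\pi^{-1}\|\psi-\Pi_0\psi\|^2 .$$

This is the variance of the optimally augmented inverse probability weighted partial likelihood estimator (Robins et al. 1994; Qi et al. 2005). Thus universally conservative imputation can match that estimator but cannot improve on it. We verify the condition of Theorem 3(b) in Sect. A.8. Since $\psi\notin H_0$ by Sect. A.7, it follows that

$$v_{\rm low}(\psi)/v_{\rm eff}(\psi)\to\infty\qquad\text{as }\pi\to0 .$$

All these results are asymptotic and assume that the imputer's model is correct. We have not studied the finite sample behavior of the scheme or the practical choice of $k$.

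# A Appendix

## A.1 Assumptions

**Assumption 1** There are countably many patterns. For each $r$, both $V$ and $pr(\mathcal C=r|Z)$ are functions of $G_r(Z)$.

**Assumption 2** For some $c>0$, $E\{\operatorname{var}(f|O)\}\ge cE\{\operatorname{var}(f|V)\}$ for all $f\in H$, and $\|\Gamma s\|^2\ge c\|s\|^2$ for all $s\in\mathcal S$.

The second inequality holds if $Z$ is fully observed with conditional probability at least $c$. The first holds if only $V$ is observed with conditional probability at least $c$. In either case the remaining patterns are arbitrary.

**Assumption 3** Let $\hat P$ be obtained from $P$ by replacing the conditional law of $Z$ given $V$ by the initial fit. Then $\hat P$ is equivalent to $P$, and $\varrho=(\mathrm d\hat P/\mathrm dP)^{1/2}$ satisfies $\|n^{1/2}(\varrho-1)-\delta_n/2\|=o_P(1)$ for a tight sequence of random elements $\delta_n$ of $\mathcal S$.

**Assumption 4** The function $\hat S$ is determined by the other half of the sample, $\hat P\hat S=0$, and $\sup|\hat S|=O_P(k)$. In the parametric case, $\|\hat S_l-S_l\|=o_P(1)$ for a basis $S_1,\ldots,S_d$ of $\mathcal S$. In the semiparametric case, $\sum_{l\le k}\|\hat S_l-S_l\|^2=o_P(1/k)$ for a sequence $S_1,S_2,\ldots$ with dense span in $\mathcal S$.

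Assumptions 3 and 4 hold for a parametric conditional density with fixed support that is differentiable in quadratic mean, has nonsingular information and has a score that is $L_2(P)$-continuous in the parameter. Any $n^{1/2}$-consistent initial estimator may be used, with $\hat S$ the fitted score truncated at $\pm k$ and recentered given $V$.

**Assumption 5** In the Cox model:

- $X$ is bounded, and the full-data information for $\beta$ is invertible.
- $A_0$ is finite, continuous and strictly increasing on $[0,\tau]$, with $A_0(0)=0$.
- $\log p(x|w,\theta)$ has bounded first and second derivatives in $\theta$ near $\theta_0$.
- Given $W$, the censoring time $U\in(0,\tau]$ is independent of the event time and $X$, and $pr(U=\tau|W)\ge c$.
- The initial estimator $\hat\phi^I$ is such that $n^{1/2}(\hat\phi^I-\phi_0)$ converges weakly to a tight limit in $\mathbb R^p\times\ell^\infty[0,\tau]\times\mathbb R^q$.

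## A.2 Lemmas

Define the missing information operator $N$ on $H$ by $\langle f,Ng\rangle=\langle f,g-\Gamma g\rangle$. Then $0\le N\le1$ and $N=0$ on $H_0$. By Assumption 2, $N\ge c$ on $H_1=H\ominus H_0$.

We consider one half of the sample and condition on the other. It suffices to treat nonrandom fits for which

$$n^{1/2}(\varrho-1)\to\delta/2\quad\text{in }L_2(P),\qquad\delta\in\mathcal S,$$

and for which Assumption 4 holds with nonrandom bounds. Indeed, outside an event of arbitrarily small probability, $\delta_n$ lies in a fixed compact set and the errors in Assumptions 3 and 4 obey such bounds. Every sequence of fits with these properties has a subsequence of the stated kind. Hence all $o_P$ and $O_P$ statements not involving $\delta$ carry over to random fits.

We call a quantity *moderate* if it is $O_P(k^C)$ for an absolute constant $C$, and *negligible* if it is $O_P(k^Cn^{-1/4})$. A negligible quantity is $o_P(1)$ and remains negligible when multiplied by a moderate one. Convergence of functions is in $L_2(P)$, and we suppress the argument $\mathcal C_i$.

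Let $P^\dagger$ be the law of $(\mathcal C,Z^\dagger)$. Put $\varrho_O=(\Gamma\varrho^2)^{1/2}$ and $\varrho_\dagger=\varrho/\varrho_O$. By Assumption 1, $\hat\Gamma$ is conditional expectation under $\hat P$. Hence $\hat\Gamma f=\Gamma(\varrho_\dagger^2f)$ and $\mathrm dP^\dagger/\mathrm dP=\varrho_\dagger^2$.

**Lemma 1** *(i) $n^{1/2}(\varrho_\dagger-1)\to(\delta-\Gamma\delta)/2$.*

*(ii) $\|\hat\Gamma f-\Gamma f\|\le2\sup|f|\,\|\varrho_\dagger-1\|$. The same bound holds for conditional means given $V$, with $\varrho$ in place of $\varrho_\dagger$.*

*(iii) If $f_n\to f$ and $\sup|f_n|=o(n^{1/2})$, then $\varrho_\dagger f_n\to f$ and*

$$n^{1/2}(\hat P-P)f_n\to\langle f,\delta\rangle,\qquad n^{1/2}(P^\dagger-P)f_n\to\langle f,\delta-\Gamma\delta\rangle .$$

***Proof*** We have

$$0\le\varrho_O-\Gamma\varrho=\frac{\operatorname{var}(\varrho|O)}{\varrho_O+\Gamma\varrho}\le\operatorname{var}(\varrho|O)^{1/2},$$

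and $n\operatorname{var}(\varrho|O)$ converges in $L_1$. Thus $n(\varrho_O-\Gamma\varrho)^2$ is uniformly integrable and tends to zero in probability. It follows that $n^{1/2}(\varrho_O-1)\to\Gamma\delta/2$. Writing $\varrho_\dagger-1=(\varrho-\varrho_O)/\varrho_O$ gives (i) on $\{\varrho_O\ge1/2\}$. On the complement, since $\Gamma\varrho_\dagger^2=1$,

$$nP\{(\varrho_\dagger-1)^2;\varrho_O<\tfrac12\}\le2nP(\varrho_O<\tfrac12)\le8P\{n(\varrho_O-1)^2;\varrho_O<\tfrac12\}\to0 .$$

Part (ii) is the conditional Cauchy–Schwarz inequality applied to $(\varrho_\dagger-1)(\varrho_\dagger+1)$. For (iii), note that $\|(\varrho_\dagger-1)f_n\|\le\sup|f_n|\,\|\varrho_\dagger-1\|\to0$. Next write $\varrho^2-1=2(\varrho-1)+(\varrho-1)^2$. The second term contributes $O(n^{-1/2}\sup|f_n|)$ to $n^{1/2}(\hat P-P)f_n$, and the first gives the limit. The argument for $P^\dagger$ is the same. □

**Lemma 2** *Let $0\le J\le1$ be a self-adjoint operator on $H$, with $\langle s,Js\rangle\ge c\|s\|^2$ on a closed subspace $\mathcal K$. Define $\mathcal Rf\in\mathcal K$ by $\langle\mathcal Rf,Js\rangle=\langle f,s\rangle$ for all $s\in\mathcal K$. Let $e_1,e_2,\ldots$ have dense span in $\mathcal K$, and suppose that $\sum_{l\le k}\|\hat e_l-e_l\|^2=o(\lambda)$, where $\lambda=1/k$. Put $\Phi h=\hat e^\top h$. Then the operators*

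$$\mathcal R_n=\Phi(\Phi^*J\Phi+\lambda)^{-1}\Phi^*$$

*are uniformly bounded, and $f_n\to f$ implies $\mathcal R_nf_n\to\mathcal Rf$. The same holds with $\lambda=0$ if $e$ is a fixed finite basis and $\hat e\to e$.*

***Proof*** Define $\Phi_0$ and $\mathcal R_n^0$ with $e$ in place of $\hat e$. Then

$$\langle f,\mathcal R_n^0f\rangle=\max_h\{2\langle f,\Phi_0h\rangle-\langle\Phi_0h,J\Phi_0h\rangle-\lambda|h|^2\}.$$

This is at most $\max_{s\in\mathcal K}\{2\langle f,s\rangle-\langle s,Js\rangle\}=\langle f,\mathcal Rf\rangle$, and converges to it by density. Since $0\le\mathcal R-\mathcal R_n^0\le1/c$, we obtain

$$\|(\mathcal R-\mathcal R_n^0)f\|^2\le c^{-1}\langle f,(\mathcal R-\mathcal R_n^0)f\rangle\to0 .$$

Let $D=(\Phi_0^*J\Phi_0+\lambda)^{-1/2}$. In operator norm, $\|\Phi_0D\|\le c^{-1/2}$ and $\|(\Phi-\Phi_0)D\|\to0$. Therefore $D(\Phi^*J\Phi+\lambda)D$ differs from the identity by $o(1)$. Hence

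$$\mathcal R_n=\Phi D\{D(\Phi^*J\Phi+\lambda)D\}^{-1}(\Phi D)^*$$

differs by $o(1)$ from $\mathcal R_n^0=\Phi_0D(\Phi_0D)^*$. The finite-dimensional statement is immediate. □

We apply Lemma 2 with $(\hat e,J)$ equal to $(\hat S,1)$, $(\hat S,1-N)$ and $(\hat w,N)$, and call the resulting operators $\Pi_n$, $K_n$ and $L_n$. For the last, $\mathcal K=H_1$, the ridge parameter is always $1/k$, and the hypothesis follows from Lemma 1(ii). The limits are $\Pi$, $K$ and an operator $L$ satisfying

$$LNf=f-\Pi_0f. \tag{6}$$

By Lemma 1(ii) and Chebyshev's inequality, the sample matrices in Sect. 4 differ negligibly from those obtained on replacing $(\mathbb P_n,\hat\Gamma)$ by $(P,\Gamma)$. The inverses are moderate, so they too differ negligibly.

The vectors $n^{1/2}\mathbb P_n\hat\Gamma\hat S$ and $n^{-1/2}\sum_i\hat S(Z_i^\dagger)$ have moderate variances. They also have moderate means, since $\hat P\hat\Gamma\hat S=\hat P\hat S=0$ and the laws $P$, $\hat P$ and $P^\dagger$ are $O(n^{-1/2})$ apart in total variation. Step 2 changes a moderate multiple of $n^{1/2}$ records. It follows that $a$, $\eta$, $b$, $\zeta_j$ and $\gamma_j$ are moderate.

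Given the observed data, let $Z_i^0$ have the true conditional law of $Z$ given $O_i$ and be maximally coupled with $Z_i^\dagger$, independently over $i$. The pairs $(\mathcal C_i,Z_i^0)$ are then a random sample from $P$. Define $\mathbb G^0$, $\mathbb G^\dagger$ and $\mathbb G^*$ in the same way as $\mathbb G_j$.

**Lemma 3** *If $f_n\to f$, then $\mathbb G^\dagger f_n=\mathbb G^0f+\langle f,\delta-\Gamma\delta\rangle+o_P(1)$.*

***Proof*** Choose $\epsilon_n\to0$ so slowly that $B_n=\{|f_n|>\epsilon_nn^{1/2}\}$ satisfies $P(f_n^2;B_n)=o(\epsilon_n^2)$. Then

$$P(B_n)=o(n^{-1}),\qquad P^\dagger(B_n)=o(n^{-1}),\qquad P(|f_n|;B_n)=o(n^{-1/2}). \tag{7}$$

The second statement uses $\varrho_\dagger^2\le2+2(\varrho_\dagger-1)^2$ and Lemma 1(i). We may therefore set $f_n$ to zero on $B_n$.

By Lemma 1(iii), the mean of $(\mathbb G^\dagger-\mathbb G^0)f_n$ then tends to $\langle f,\delta-\Gamma\delta\rangle$. By maximality of the coupling, its variance is at most

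$$2P(f_n^2|\varrho_\dagger^2-1|)\le2\epsilon_nn^{1/2}\|f_n(\varrho_\dagger+1)\|\,\|\varrho_\dagger-1\|\to0 .$$

Finally, $\mathbb G^0(f_n-f)=o_P(1)$. □

**Lemma 4** *Let $f_n\to f$. An edit in step 2 or step 4, with direction $u$, changes $n^{-1/2}\sum_if_n(Z_i)$ by $\langle f_n,u-\Gamma u\rangle+o_P(1)$.*

***Proof*** Every record produced by the scheme has a law with density at most 4 relative to $P^\dagger$, and $\sup|u|$ is moderate. By (7) we may again truncate $f_n$. Then $P^\dagger f_n^2=O(1)$ by Lemma 1(iii).

Write $Z'$ for the data before the edit, and put $\bar u=u-\hat\Gamma u$. Given everything that precedes the edit, the change has mean

$$\kappa\,n^{-1}\sum_i\{\hat\Gamma f_n(O_i)-f_n(Z_i')\}+\mathbb P_n\hat\Gamma(f_n\bar u). \tag{8}$$

Its conditional variance is at most $\kappa n^{-3/2}\sum_i\{4\hat\Gamma f_n^2(O_i)+2f_n^2(Z_i')\}$, which is $n^{-1/2}$ times a moderate quantity.

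The function $u$ is a linear combination, with moderate coefficients, of the nonrandom coordinates of $\hat S$ or $\hat w$. Chebyshev's inequality for each coordinate shows that the second term of (8) differs negligibly from $P^\dagger(f_n\bar u)$. By Lemma 1 and the Cauchy–Schwarz inequality, this differs negligibly from $\langle f_n,u-\Gamma u\rangle$.

For $Z'=Z^\dagger$, the average in the first term of (8) is $O_P(n^{-1/2})$. This proves the lemma for step 2 and shows that $(\mathbb G^*-\mathbb G^\dagger)f_n$ is moderate. The first term is therefore negligible for $Z'=Z^*$ as well. □

## A.3 Proof of Theorem 1

By linearity and the Cramér–Wold device, $\sigma^2$ and $R$ are quadratic forms. Write $\sigma(\cdot,\cdot)$ for the bilinear form of $\sigma^2$.

Let $g\in H_0$ have mean zero. Imputation leaves $V$ unchanged, so $\mathbb G_jg$ is the same observed-data statistic for all $j$. Hence

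$$(R-\sigma^2)(\psi+tg)=(R-\sigma^2)(\psi)+2t\{\langle\psi,g\rangle-\sigma(\psi,g)\}.$$

If the left side is nonnegative for all real $t$ and all such $g$, then

$$\sigma(\psi,g)=\langle\psi,g\rangle\quad\text{for all mean zero }g\in H_0. \tag{9}$$

We show that (9) implies $\sigma^2(\psi)\ge v_{\rm low}(\psi)$. Let $s$ be a score. Along a subsequence,

$$\Big\{\bar{\mathbb G}\psi,\ \bar{\mathbb G}g,\ n^{-1/2}\sum_i\Gamma s(O_i)\Big\}\to(\xi,\xi_g,\xi_s)$$

in distribution, with Gaussian marginals. The path with score $ts$ has observed-data score $t\Gamma s$, and so its log likelihood ratio converges jointly to $t\xi_s-t^2\|\Gamma s\|^2/2$ (van der Vaart 1998, Lemmas 25.14 and 25.34). Le Cam's third lemma (van der Vaart 1998, Theorem 6.6) and regularity give

$$E\{\xi\exp(t\xi_s-t^2\|\Gamma s\|^2/2)\}=t\langle\psi,s\rangle .$$

Differentiating at zero yields $E(\xi\xi_s)=\langle\psi,s\rangle$. By (9), $E\{\xi(\xi_g+\xi_s)\}=\langle\psi,g+s\rangle$, and $\xi_g+\xi_s$ has variance $\|\Gamma(g+s)\|^2$. The Cauchy–Schwarz inequality now proves (a).

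In (b), the quadratic form $R-v_{\rm low}$ is nonnegative by (a). It vanishes on $\mathcal S$ and on the mean zero elements of $H_0$. It therefore has the same value at $\psi$ as at $\psi'=\psi-\Pi_0\psi-\Pi\psi$. Since $v_{\rm low}(\psi')=0$ and $R(\psi')\ge\|\psi'\|^2$, we get $R(\psi)\ge v_{\rm opt}(\psi)$. For the last assertion of (b), note that $R\le v_{\rm opt}$ and (a) force $R=v_{\rm low}$ on $\mathcal S$.

In (c), equation (9) must fail for some $g$. Put $f=\psi-\langle\psi,g\rangle g/\|g\|^2$. Then $\langle f,g\rangle=0$ and $\sigma(f,g)\ne0$, so $\psi_\pm=f\pm g$ have the stated properties. □

## A.4 Proof of Theorem 2: Linear statistics

Consider one half, and let $f_n\to f$ in $H$. Replacing $F_O$ by its population version gives

$$\langle f_n,\hat S^\top a\rangle=n^{1/2}\mathbb P_n\hat\Gamma K_nf_n+o_P(1).$$

The function $\hat\Gamma K_nf_n$ has moderate supremum, has mean zero under $\hat P$, and converges to $\Gamma Kf$. Also, $\langle\Gamma Kf,\delta\rangle=\langle f,\delta\rangle$ because $\delta\in\mathcal S$. Lemma 1(iii) therefore gives

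$$\langle f_n,\hat S^\top a\rangle=\mathbb G^0\Gamma Kf-\langle f,\delta\rangle+o_P(1). \tag{10}$$

Write $\eta(f)=\langle f,\hat S^\top\eta\rangle$ and $\zeta_j(f)=\langle f,\hat S^\top\zeta_j\rangle$. Given the observed data and $Z^0$, these are independent Gaussian variables. Up to negligible terms, their variances are $\langle f,K_nf\rangle$ and $\langle f,(K_n-\Pi_n)f\rangle$. By Lemma 2 these converge to $\langle f,Kf\rangle$ and $\langle f,(K-\Pi)f\rangle$, and both $\eta(f_n-f)$ and $\zeta_j(f_n-f)$ are $o_P(1)$.

Combine Lemmas 3 and 4 with (10) applied to $Nf_n$. The terms $\langle Nf,\delta\rangle$ cancel, leaving

$$\mathbb G^*f_n=Y_n(f)+o_P(1),\qquad Y_n(f)=\mathbb G^0(f+\Gamma KNf)+\eta(Nf). \tag{11}$$

Rounding changes $\hat S^\top b$ by $O(k^{-1/2})$ uniformly. Since $\hat P\Pi_nf_n=0$, equation (11) and Lemma 1(iii) give

$$\langle f_n,\hat S^\top b\rangle=n^{-1/2}\sum_i(\Pi_nf_n)(Z_i^*)+o_P(1)=Y_n(\Pi f)-\langle f,\delta\rangle+o_P(1). \tag{12}$$

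By Lemma 4, step 4 adds to $\mathbb G^*\psi$ the amount

$$\langle N\psi,\hat w^\top\gamma_j\rangle+o_P(1)=\langle L_nN\psi,\hat S^\top h_j\rangle+o_P(1).$$

By (6), $L_nN\psi\to\psi_1=\psi-\Pi_0\psi$. Apply (10) and (12) to this sequence, and put $\psi_\perp=\psi-\Pi\psi$. The initial error $\delta$ cancels again, and we obtain

$$\mathbb G_j\psi=\mathbb G^0\chi+\eta(N\psi_\perp)+(1+1/m)^{-1/2}(\zeta_j-\bar\zeta)(\psi_1)+o_P(1), \tag{13}$$

where $\chi=\psi_\perp+\Gamma KN\psi_\perp+\Gamma K\psi$.

For $s\in\mathcal S$,

$$\langle\psi_\perp+\Gamma KN\psi_\perp,\Gamma s\rangle=\langle(1-N)\psi_\perp,s\rangle+\langle N\psi_\perp,s\rangle=0. \tag{14}$$

Since $\|\Gamma Kf\|^2=\langle f,Kf\rangle$, two applications of Pythagoras' theorem give

$$\|\chi\|^2=\|\psi_\perp\|^2-\langle N\psi_\perp,KN\psi_\perp\rangle+\langle\psi,K\psi\rangle .$$

The limiting variance of $\eta(N\psi_\perp)$ cancels the middle term. Thus the first two terms of (13) together have limiting variance $\|\psi_\perp\|^2+\langle\psi,K\psi\rangle=v_{\rm opt}(\psi)$.

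The last term of (13) averages to zero over $j$ and is asymptotically independent of the first two. Each $\zeta_j(\psi_1)$ has limiting variance $\langle\psi,(K-\Pi)\psi\rangle=v_{\rm opt}(\psi)-\|\psi\|^2$.

When the halves are joined, their terms $\mathbb G^0\chi$ form a single normalized sum of independent variables. Their Gaussian terms are conditionally independent and enter with weights whose squares sum to one. The limit law is therefore unchanged. This proves $\sigma^2=R=v_{\rm opt}$, and it proves (4) whenever (2) remains true for the completed data.

For regularity, (14) shows that $\langle\chi,\Gamma s\rangle=\langle\psi,s\rangle$ for $s\in\mathcal S$. The same identity holds for $s\in H_0$, since $H_0$ is orthogonal to both $\mathcal S$ and $\Gamma\mathcal S$. It thus holds on $\mathcal T$, and Le Cam's third lemma gives the required shift. This proves (a).

For (c), put

$$\tilde b=\{\mathbb P_n\hat\Gamma(\hat w\hat w^\top)+1/k\}^{-1}n^{-1/2}\sum_i\hat w(Z_i^*).$$

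In the definition of $\gamma_j$, replace the function $\hat S^\top h_j$ by $\hat S^\top(h_j+b)-\hat w^\top\tilde b$. By Lemma 2 for $(\hat w,1)$, equation (12) holds for $\hat w^\top\tilde b$ with $1-\Pi_0$ in place of $\Pi$. Hence (13) holds with $\Pi_0\psi$ in place of $\psi_\perp$. As $N\Pi_0\psi=0$, we get

$$\bar{\mathbb G}\psi=\mathbb G^0(\Pi_0\psi+\Gamma K\psi)+o_P(1),$$

which has asymptotic variance $v_{\rm low}(\psi)$. The deviations between imputations have the same limit as before, and regularity follows as above. □

## A.5 Proof of Theorem 2: General analyses

Fix $j$ and $t>0$, and write $Z^{(j)}$ for the $j$th completed data set. Let $E_n$ be the set of full data sets for which a remainder in (2) exceeds $t$ in absolute value. Put $\varepsilon_n=pr(Z^0\in E_n)$. We must show that $pr(Z^{(j)}\in E_n)\to0$. Data sets now comprise both halves, and $b$ and $h_j$ stack the vectors of the two halves.

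Given the observed data, $Z^\dagger$ has density $\Lambda=\prod_i\varrho_\dagger^2(z_i)$ relative to $Z^0$, each half using its own $\varrho_\dagger$. We have $\log\Lambda\le2\sum_i\{\varrho_\dagger(z_i)-1\}$ and $P\varrho_\dagger\le1$. Apply Lemmas 3 and 4 to $f_n=n^{1/2}(\varrho_\dagger-1)$ in each half. This shows that

$$\log^+\Lambda(Z^\dagger)=O_P(1)\qquad\text{and}\qquad\log^+\Lambda(Z^{(j)})\text{ is moderate}. \tag{15}$$

Let $\mathcal G$ be generated by the observed data and the draws $\eta$. In the semiparametric case, include the draws $\zeta$ as well. For a $\mathcal G$-measurable $h$, let $Z(h)$ be the result of step 4 with $h$ in place of $h_j$. Let $u_h$ and $\kappa_h$ be the direction and constant of that edit, and let $u_*$ be the direction in step 2.

Given $\mathcal G$, the records of $Z(h)$ are independent. Relative to the fitted conditional law, each has density

$$1+n^{-1/2}\{(1-\kappa_hn^{-1/2})\bar u_*+\bar u_h\},$$

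where a skipped edit counts as $u=0$. The Cauchy–Schwarz inequality gives, for $\mathcal G$-measurable sets $E$,

$$pr\{Z(h)\in E|\mathcal G\}\le e^{\omega(h)}\,pr(Z^\dagger\in E|\mathcal G)^{1/2}, \tag{16}$$

where $\omega(h)$ is the sum over the two halves of $\mathbb P_n\hat\Gamma(\bar u_*^2+\bar u_h^2)$. It remains to handle the dependence of $h_j$ on $Z^*$.

*Parametric case.* By (10)–(12) with $f=S_l$, the vectors $a$, $\eta$, $b$ and $h_j$ are $O_P(1)$. Thus $\mathbb P_n\hat\Gamma\bar u_*^2=O_P(1)$. With $\gamma$ the coefficient corresponding to $h$ in one half,

$$\mathbb P_n\hat\Gamma\bar u_h^2=\gamma^\top\hat N\gamma\le\gamma^\top(\hat N+1/k)\gamma=\langle\hat S^\top h,L_n\hat S^\top h\rangle+o_P(1)|h|^2 .$$

By Lemma 2, $\sup_{|h|\le C}\omega(h)=O_P(1)$ for every $C$.

Given $\mathcal G$ and $Z^*$, the vector $h_j$ is Gaussian, with covariance $(m-1)(m+1)^{-1}(F_O-F)$ in each half. This matrix has a positive definite limit, since $N\ge c$ on $\mathcal S$. The conditional density of $h_j$ is therefore bounded by a $\mathcal G$-measurable $O_P(1)$ variable. By (16),

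$$\begin{aligned}
pr(Z^{(j)}\in E_n,\,|h_j|\le C\mid\mathcal G)&\le O_P(1)\int_{|h|\le C}pr\{Z(h)\in E_n|\mathcal G\}\,\mathrm dh\\
&\le O_P(1)\,pr(Z^\dagger\in E_n|\mathcal G)^{1/2}.
\end{aligned}$$

For every $x$ we have $pr(Z^\dagger\in E_n)\le pr\{\Lambda(Z^\dagger)>x\}+x\varepsilon_n$. Hence this probability tends to zero by (15). Letting $n\to\infty$ and then $C\to\infty$ completes this case.

*Semiparametric case.* Choose $C$ so large that, with probability tending to one, $|b|\le k^C$ and $\log\Lambda(Z^{(j)})\le k^C$. Because of the rounding, $h_j$ then belongs to a $\mathcal G$-measurable set of at most $\exp(k^{C'})$ points, for some $C'\ge C$. Increasing $C'$ if necessary, $\omega(h)\le k^{C'}$ at all these points with probability tending to one.

Put $E=E_n\cap\{\log\Lambda\le k^C\}$, so that $pr(Z^\dagger\in E)\le\exp(k^C)\varepsilon_n$. For each possible value $h$,

$$pr(Z^{(j)}\in E,\,h_j=h\mid\mathcal G)\le pr\{Z(h)\in E|\mathcal G\}.$$

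Summing (16) over these values and using Jensen's inequality gives

$$pr(Z^{(j)}\in E_n)\le o(1)+\exp(3k^{C'})\,\varepsilon_n^{1/2}.$$

This tends to zero by stability, which proves (b). □

## A.6 Proof of Corollary 1

Under (iii), the supremum defining $v_{\rm low}(\psi)$ for $\psi\in\mathcal T$ is attained at $\Pi_0\psi+K\psi\in\mathcal T$. Thus $v_{\rm opt}=v_{\rm eff}$ on $\mathcal T$, and Theorem 2 gives (i). Clearly (i) implies (ii).

Define the self-adjoint operator $K_{\mathcal T}$ on $\mathcal T$ by $\langle\Gamma K_{\mathcal T}\psi,\Gamma s\rangle=\langle\psi,s\rangle$ for $s\in\mathcal T$. Then $\Gamma K_{\mathcal T}\psi$ is the projection of $\Pi_0\psi+\Gamma K\psi$ onto $\Gamma\mathcal T$. The squared norms of these two functions are $v_{\rm eff}(\psi)$ and $v_{\rm low}(\psi)$. If the norms agree, so do the functions. Conditioning on $V$ then gives

$$v_{\rm low}(\psi)=v_{\rm eff}(\psi)\ \Longrightarrow\ \Pi_0(K_{\mathcal T}\psi-\psi)=0. \tag{17}$$

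Furthermore, by Assumption 2,

$$K_{\mathcal T}s=s\ \Longrightarrow\ \|\Gamma s\|=\|s\|\ \Longrightarrow\ s\in H_0. \tag{18}$$

Assume (ii). By Theorem 1, (17) applies to every $\psi\in\mathcal T$. Let $s$ be the projection onto $\mathcal T$ of some $g\in H_0$. Then

$$\langle\psi,K_{\mathcal T}s-s\rangle=\langle K_{\mathcal T}\psi-\psi,g\rangle=0\quad\text{for all }\psi\in\mathcal T .$$

By (18), $s\in H_0$. The projections onto $\mathcal T$ and $H_0$ therefore commute, which gives (iii). □

## A.7 Proof of Theorem 3

*The initial fit.* The conditional density of $X$ given $V$ is proportional to

$$\exp\{\Delta\beta^\top x-A(T)e^{\beta^\top x}\}\,p(x|W,\theta).$$

Its logarithm has bounded first and second derivatives in $\{\beta,A(T),\theta\}$ near the truth. The derivative in the direction $(\dot\beta,\dot A,\dot\theta)$ is

$$(1-\Pi_0)\big[\{\Delta-A_0(T)e^{\beta_0^\top X}\}\dot\beta^\top X-\dot A(T)e^{\beta_0^\top X}+\dot\theta^\top\nabla_\theta\log p(X|W,\theta_0)\big]. \tag{19}$$

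By (5), $\mathcal S$ is the closure of these functions with $\dot A=\int_0^\cdot\dot\alpha\,\mathrm dA_0$. Since $T>0$, such $\dot A$ are dense in $L_2$ of the law of $T$. Hence (19) belongs to $\mathcal S$ for every bounded measurable $\dot A$. Taylor expansion gives Assumption 3, with $\delta_n$ equal to (19) evaluated at $n^{1/2}(\hat\phi^I-\phi_0)$.

For the $S_l$, take (19) in the $p+q$ coordinate directions, followed by the directions $\dot A$ given by primitives of an orthonormal basis of $L_2[0,\tau]$. Their span is dense in $\mathcal S$ for the same reason. They are uniformly bounded, and plugging in $\hat\phi^I$ changes them by $O_P(n^{-1/2})$ uniformly. This gives Assumption 4.

*Stability.* In this paragraph $\mathbb P_n$ refers to the full data. Let $\mathcal F$ consist of the coordinates of $\Delta X$ and of $I(T\ge t)X^{\otimes l}e^{\beta_0^\top X}$ for $t\le\tau$ and $l\le2$. Add the functions $\Delta f(T)$, where $f$ is left-continuous with supremum and $3/2$-variation norms at most one. Bounded sets of functions of bounded $r$-variation are Donsker for $r<2$ (Dudley 1992), so $\mathcal F$ is a bounded Donsker class.

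Put $D_n=\sup_{\mathcal F}|(\mathbb P_n-P)f|$. Then $ED_n=O(n^{-1/2})$ (van der Vaart and Wellner 1996, Section 2.3). The bounded differences inequality (McDiarmid 1989) gives, for every $\epsilon>0$, some $c_\epsilon>0$ and all large $n$,

$$pr(D_n>\epsilon n^{-3/8})\le\exp(-c_\epsilon n^{1/4}). \tag{20}$$

Let $\bar X_n(t)$ be the risk-weighted covariate mean at $\beta_0$, with limit $\bar x(t)$. For small $D_n$, the normalized partial likelihood score differs from its linearization by

$$O(D_n^2)-(\mathbb P_n-P)\{\Delta(\bar X_n-\bar x)(T)\}.$$

The function $\bar X_n-\bar x$ has supremum $O(D_n)$ and bounded total variation. Its $3/2$-variation norm is therefore $O(D_n^{1/3})$, and the display is $O(D_n^{4/3})$.

The observed information is within $O(D_n+|\beta-\beta_0|)$ of its limit. By concavity, $\hat\beta-\beta_0$ has linearization error $O(D_n^{4/3})$. The same argument, with the reciprocal of the average risk in place of $\bar X_n$, applies to the Breslow estimator. The variance estimators have error $O(D_n)$. Stability follows from (20), because $k^C=o(n^{1/4})$.

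*The cost.* We first show that $\mathcal T_1\cap H_0=\{0\}$. Suppose that (5) is a function of $V$. Given $W=w$ and $\Delta=1$, the law of $(T,X)$ is equivalent to the product of $\mathrm dA_0$ and the law of $X$ given $w$. Hence, for almost all $w$ and almost all pairs $x,x'$,

$$e^{\beta_0^\top x}\int_0^t(\dot\beta^\top x+\dot\alpha)\,\mathrm dA_0-e^{\beta_0^\top x'}\int_0^t(\dot\beta^\top x'+\dot\alpha)\,\mathrm dA_0=\dot\beta^\top(x-x')$$

for almost all $t$. By continuity it holds for all $t$, and $t=0$ gives $\dot\beta^\top x=\dot\beta^\top x'$. For almost every $x$ we may choose $x'$ with $\beta_0^\top x'\ne\beta_0^\top x$. It follows that $\dot\beta^\top x+\dot\alpha=0$ almost everywhere, so (5) is zero.

Next let $s$ be given by (5) with $\dot\beta=0$. On $\{\Delta=1\}$,

$$\Pi_0s=y_W(T),\qquad y_w(t)=\dot\alpha(t)-\mu(t,w)\int_0^t\dot\alpha\,\mathrm dA_0,$$

for a bounded function $\mu$. Gronwall's inequality gives $\int\dot\alpha^2\mathrm dA_0\le C\int y_w^2\,\mathrm dA_0$, uniformly in $w$. Given $W$, the subdistribution of $T$ on $\{\Delta=1\}$ has a density with respect to $\mathrm dA_0$ that is bounded below. Hence $\|s\|\le C'\|\Pi_0s\|$.

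Thus $\Pi_0$ is bounded below on a closed subspace of $\mathcal T$ of codimension at most $p+q$. Its restriction to $\mathcal T$ consequently has closed range and a kernel $\mathcal N$ of dimension at most $p+q$.

The $\psi\in\mathcal T_1$ with $v_{\rm low}(\psi)=v_{\rm eff}(\psi)$ form a subspace, being the null vectors of a nonnegative quadratic form. By (17), $K_{\mathcal T}-1$ maps this subspace into $\mathcal N$. The map is injective by (18) and $\mathcal T_1\cap H_0=\{0\}$. This proves the dimension bound and the first claim of (b).

The Breslow influence function at $t$ has inner product $\int_0^t\dot\alpha\,\mathrm dA_0$ with the score $s$ above. These influence functions are therefore linearly independent for distinct $t>0$, which completes (a).

Finally, if $\mathcal N=\{0\}$, the open mapping theorem gives $\|\Gamma s\|\ge\|\Pi_0s\|\ge c'\|s\|$ on $\mathcal T$. The constant $c'>0$ does not depend on the missing data mechanism, and $v_{\rm eff}(\psi)\le\|\psi\|^2/c'^2$. □

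## A.8 The survival example

The argument is a local form of the identification of mixed proportional hazards models (Elbers and Ridder 1982). Let $\mu_1=e^{\beta_1}$ and $\mu_2=e^{\beta_2}$, both different from one. For a score with components $(\dot\beta,\dot\alpha,\dot\theta)$, put $\dot A=\int_0^\cdot\dot\alpha\,\mathrm dA_0$ and

$$\mathcal L(u)=\theta e^{-\mu_2u}+(1-\theta)e^{-u},\qquad\dot{\mathcal L}(u)=\dot\theta(e^{-\mu_2u}-e^{-u})-\dot\beta_2\theta\mu_2ue^{-\mu_2u}.$$

If $E(s|V)=0$, then $E\{sI(T>t)|W=w\}=0$ for $t<\tau$. Explicitly,

$$\dot{\mathcal L}(\mu_1^wA_0)+\mathcal L'(\mu_1^wA_0)\,\mu_1^w(\dot A+\dot\beta_1wA_0)=0,\qquad w=0,1 .$$

The function $y=\dot{\mathcal L}/\mathcal L'$ is analytic, with $y(0)=0$. The equation for $w=0$ gives $\dot A=-y(A_0)$. The equation for $w=1$ then reads

$$y(\mu_1u)-\mu_1y(u)+\mu_1\dot\beta_1u=0,\qquad0\le u<A_0(\tau).$$

Comparing Taylor coefficients shows that $\dot\beta_1=0$ and $y(u)=y_1u$ for a constant $y_1$. Thus $\dot{\mathcal L}(u)=y_1u\mathcal L'(u)$. The functions $e^{-u}$, $e^{-\mu_2u}$, $ue^{-u}$ and $ue^{-\mu_2u}$ are linearly independent, so $\dot\theta=y_1=\dot\beta_2=0$. Hence $\dot A=0$ and $s=0$. □
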